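# When Colder Is Better: A Performance Characterization of the Soft Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the soft Bellman equation, lowering the temperature never lowers an agent's actual return. Pitis (2026) records this as a consequence of an axiomatic characterization and notes that it extends to convex regularizers. We determine exactly how far it extends. For agents built from arbitrary translation-invariant choice rules and value backups, we classify all pairs in which one agent earns at least as much as the other in every acyclic Markov decision process (MDP). There are three mechanisms: policy improvement, extremality, and a shared convex regularizer at two temperatures. For every other pair of agents that can act differently, the ranking is reversed on some MDP by $\Omega(1/(1-\bar\gamma))$, where $\bar\gamma$ bounds the discounts. It follows that return monotonicity forces Boltzmann agents to use the soft Bellman equation, up to an additive constant and without the Value IIA axiom. We also find the exact slack at a fixed discount. A smooth perturbation of the entropy bonus preserves return monotonicity for all reference policies if and only if it is $\sqrt{(1-\bar\gamma)/\bar\gamma}$-Lipschitz in the Fisher–Rao metric.

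## 1 Introduction

The parameter $\beta$ in the Boltzmann policy $\pi(a\mid s)\propto\exp(\beta Q(s,a))$ is usually read as a degree of rationality. That reading suggests a minimal requirement: an agent with larger $\beta$ should not earn less. Whether the requirement holds depends on where the Q-values come from. Reinforcement learning (RL) pairs the Boltzmann policy with several backups, including the hard maximum, the policy's own expectation, and the log-sum-exp (Sutton & Barto, 2018; Asadi & Littman, 2017).

Pitis (2026) selects the log-sum-exp axiomatically. Independence of irrelevant alternatives (IIA) gives the policy, and a new axiom, Value IIA, gives the backup by tying an action's probability to the value lost when it is removed. Return monotonicity then follows (Proposition 4.3 there), by an argument that works for any convex regularizer. That paper acknowledges that Value IIA is strong and that it takes the value of choice as a premise. Its Section 5.3 asks for a normative derivation of the coupling between policy and value, including the scale of the bonus.

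This paper proves the converse of the monotonicity proposition, which supplies one such derivation. The entropy bonus is forced by a requirement that mentions only the rewards the agent collects.

**Contributions.**

1. A classification (Theorem 3.3) of when one agent outperforms another in every acyclic MDP. It assumes no continuity, monotonicity, convexity, or symmetry. Sufficiency of the three mechanisms follows from standard arguments. Their necessity is, to our knowledge, new.
2. A performance characterization of the soft Bellman equation (Corollary 3.5). Two temperatures suffice for monotone backups. For arbitrary backups, four suffice and three do not. The result covers binary actions, where Value IIA does not determine the value.
3. Quantitative limits. Reversals grow linearly with the horizon (Proposition 4.1). At discount $\bar\gamma$, the largest admissible departure from the entropy bonus has order $\sqrt{1-\bar\gamma}$, with an exact criterion under reference policies (Theorem 4.2 and Proposition 4.3).

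## 2 Perceived Value, Actual Return, and the Entropy Bonus

Consider a Boltzmann agent that acts on the optimal Q-values. It can stop with reward $0$, or collect $4$ and enter a corridor of choices between rewards $0$ and $-1$, with total discounted weight $100$. The optimal Q-values of stopping and entering are $0$ and $4$, so the actual return is

$$J(\beta)=\frac{1}{1+e^{-4\beta}}\Big(4-\frac{100}{1+e^{\beta}}\Big).$$

This tends to $-23$ as $\beta\to0$ and is about $-27.6$ at $\beta=\log2$. The colder agent acts more firmly on values that ignore its own future mistakes.

The obvious repair is to back up the policy's expectation, so that perceived values equal actual returns. We will see that this also fails, at every pair of temperatures. The soft Bellman equation works for a different reason: it satisfies $\partial_\beta(\beta Q)=J$. Each logit rises with $\beta$ at a rate equal to that action's actual return.

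To rule out every other backup, we use the fact that an environment can tell two agents apart. If they act differently at some state, repeating that state reveals which agent is playing. The environment can then send each agent to a different continuation. When each agent values the two continuations equally, this has no effect on its behavior during the test. The best case of one agent can therefore be set against the worst case of the other.

## 3 From Performance to the Soft Bellman Equation

### 3.1 Agents and dominance

We use finite MDPs with $n\ge2$ actions per state, rewards $R(s,a)$, transitions $P(s'\mid s,a)$, and discounts $\gamma(s,a)\in[0,1)$, as in Pitis (2026). A zero discount ends the episode. An MDP is *acyclic* if the transitions with $\gamma(s,a)P(s'\mid s,a)>0$ form no cycle. We write $\Delta$ for the simplex over actions, $H$ for entropy, and $\mathrm{LSE}(u)=\log\sum_ae^{u_a}$.

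An **agent** $X$ consists of a choice rule $\pi_X:\mathbb R^n\to\Delta$ and a backup $V_X:\mathbb R^n\to\mathbb R$. Our only standing assumption is that the zero of the utility scale does not matter:

$$\pi_X(q+c\mathbf 1)=\pi_X(q),\qquad V_X(q+c\mathbf 1)=V_X(q)+c. \tag{1}$$

In an acyclic MDP, backward induction defines the agent's perceived values and actual returns:

$$\begin{aligned}
Q_X(s,a)&=R(s,a)+\gamma(s,a)\,\mathbb E[V_X(s')], & V_X(s)&=V_X(Q_X(s,\cdot)),\\
J_X(s,a)&=R(s,a)+\gamma(s,a)\,\mathbb E[J_X(s')], & J_X(s)&=\pi_X(Q_X(s,\cdot))\cdot J_X(s,\cdot).
\end{aligned}$$

Agent $A$ **dominates** $B$ if $J_A(s)\ge J_B(s)$ at every state of every acyclic MDP. Acyclicity ensures that values exist and are unique for any backup.

We call $A$ and $B$ *indistinguishable* if $\pi_A=\pi_B$ and either $V_A=V_B$ or the common choice rule is constant. Such agents always act alike. All other pairs are *distinguishable*.

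### 3.2 Two lemmas on environments

Fix $A$ and $B$. The **profile** of an action is $(Q_A,Q_B,J_A,J_B)(s,a)$, and that of a state is $(V_A,V_B,J_A,J_B)(s)$. We write either as $z=(v_A,v_B,j_A,j_B)$. Let $C\subseteq\mathbb R^4$ be the set of all action profiles in all acyclic MDPs. A state's profile is a function $N(z_1,\dots,z_n)$ of its action profiles.

**Lemma 3.1 (Profiles form a cone).** *The set $C$ is a convex cone that contains $\mathbb R\mathbf 1$ and is closed under $N$. In particular, $A$ dominates $B$ if and only if $j_A\ge j_B$ throughout $C$.*

*Proof.* Terminal actions give $\mathbb R\mathbf 1$. To mix two actions, take the disjoint union of their MDPs and mix their rewards and their discounted transition weights $\gamma P$. Thus $C$ is convex.

Next we concatenate. Let $y$ be the expected profile of a random state of an MDP $M'$, and let $\theta\in[0,1)$. Give every action $(s,a)$ of another MDP $M$ an additional transition to that random state, with discounted weight $\theta(1-\gamma(s,a))$. Its discount becomes

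$$1-(1-\theta)(1-\gamma(s,a))<1. \tag{2}$$

By (1) and backward induction, every profile in $M$ increases by $\theta y$, since $\gamma\theta y+\theta(1-\gamma)y=\theta y$. Every element of $C$ has the form $r\mathbf 1+\theta y$, and $r\mathbf 1$ can be added by changing one reward. Hence $C+C\subseteq C$, and $C$ is a convex cone.

Given $z_1,\dots,z_n\in C$, form a state with these actions. An action leading to it with reward $0$ and discount $\frac12$ has profile $\frac12N(z_1,\dots,z_n)$, so $N(z_1,\dots,z_n)\in C$. Thus $C$ contains all state profiles, and the representation $r\mathbf 1+\theta y$ gives the last claim. ∎

Let $x(z)=v_B-v_A$ be the disagreement between the agents' perceived values. If $V_A\ne V_B$, a one-state MDP shows that $x(C)$ contains some $\omega\in\{+1,-1\}$. For any such $\omega$, scaling and translating gives:

> **(R)** If $\omega(q'_a-q_a)\ge0$ for all $a$, there is a state at which $A$ sees the Q-vector $q$ and $B$ sees $q'$.

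**Lemma 3.2 (Identifying the agent).** *Suppose $A$ and $B$ are distinguishable and $A$ dominates $B$. If $z,z'\in C$ have the same first two coordinates, then $j_A(z)\ge j_B(z')$.*

*Proof.* There is a state at which the agents act differently. If $V_A=V_B$, then $\pi_A\neq\pi_B$ and a one-state MDP will do. Otherwise, distinguishability gives $q,q'$ with $\pi_A(q)\ne\pi_B(q')$, and (R) applies after a constant is added to $q'$.

Let this state have action profiles $z_1,\dots,z_n$ and profile $y$. Choose an action $i$ that $A$ takes with probability $\alpha$ and $B$ takes with probability $\alpha'<\alpha$.

Suppose $\zeta,\zeta'\in C$ share their first two coordinates $(v_A,v_B)$. Add $\zeta$ to $z_i$ and $\zeta'$ to every other $z_a$. Each agent's Q-vector moves by a constant, so neither policy changes. By Lemma 3.1, $C$ contains

$$y+\big(v_A,\ v_B,\ \alpha j_A(\zeta)+(1-\alpha)j_A(\zeta'),\ \alpha'j_B(\zeta)+(1-\alpha')j_B(\zeta')\big).$$

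Apply this operation recursively on a binary tree of depth $m$ that records whether $i$ was taken. For $k>0$, put $kz$ at the leaves where $i$ was taken more than $m(\alpha+\alpha')/2$ times, and put $kz'$ at the others. Nodes on the same level share their first two coordinates, so the recursion is valid.

Let $a_m$ and $b_m$ be the probabilities that $\mathrm{Bin}(m,\alpha)$ and $\mathrm{Bin}(m,\alpha')$ exceed this threshold. Dominance at the root reads

$$m\,j_A(y)+k\big[a_mj_A(z)+(1-a_m)j_A(z')\big]\ \ge\ m\,j_B(y)+k\big[b_mj_B(z)+(1-b_m)j_B(z')\big].$$

Divide by $k$ and let $k\to\infty$. Then let $m\to\infty$, so that $a_m\to1$ and $b_m\to0$ by the law of large numbers. ∎

### 3.3 Main result

**Theorem 3.3 (Dominance Representation).** *Let $A$ and $B$ be distinguishable agents. Then $A$ dominates $B$ if and only if at least one of the following holds.*

**(i)** *(Policy improvement.) For all $q$,*

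$$\pi_B(q)\cdot q\le V_B(q)\quad\text{and}\quad V_A(q)\le\pi_A(q)\cdot q.$$

*In addition, either $V_A=V_B$, or $V_B(q')\le V_A(q)$ whenever $q'\le q$ coordinatewise.*

**(ii)** *(Extremality.) Either*

$$\pi_B(q')\cdot q\le V_A(q)\le\pi_A(q)\cdot q\quad\text{for all }q,q',$$

*or*

$$\pi_B(q)\cdot q\le V_B(q)\le\pi_A(q')\cdot q\quad\text{for all }q,q'.$$

**(iii)** *(Shared regularizer.) There are a convex $\Psi:\mathbb R^n\to\mathbb R$ and nonzero reals $\beta_A>\beta_B$ such that, for $X\in\{A,B\}$ and all $q$,*

$$V_X(q)=\tfrac1{\beta_X}\Psi(\beta_Xq),\qquad\pi_X(q)\in\partial\Psi(\beta_Xq).$$

*If $V_A=V_B$, then dominance is equivalent to* (i).

In (ii), one agent beats, or loses to, every distribution the other could play. The hard Bellman agent is the leading example. In (iii), convex duality gives $\Psi(u)=\max_{p\in\Delta}[p\cdot u-\Psi^*(p)]$. For positive temperatures, this is the regularized backup of Geist et al. (2019), without a strong convexity requirement.

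*Proof.* For $\kappa\in\mathbb R$, consider the following conditions, each required for all $q,q'$:

$$(1+\kappa)V_A(q)-\kappa V_B(q')\ \le\ \pi_A(q)\cdot\big((1+\kappa)q-\kappa q'\big), \tag{$A_\kappa$}$$

$$(1+\kappa)V_A(q)-\kappa V_B(q')\ \ge\ \pi_B(q')\cdot\big((1+\kappa)q-\kappa q'\big). \tag{$B_\kappa$}$$

Let $I_A$ and $I_B$ be the sets of $\kappa$ for which they hold. Both are intervals, because the conditions are affine in $\kappa$. Step 1 proves sufficiency. Steps 2–4 assume dominance and prove necessity.

**Step 1 (Certificates).** We first show that $I_A\cap I_B\ne\emptyset$ if and only if (ii) or (iii) holds. The values $\kappa=0$ and $\kappa=-1$ give the two halves of (ii). For any other $\kappa$, put $\beta_A=1+\kappa$, $\beta_B=\kappa$, and $\Psi_X(u)=\beta_XV_X(u/\beta_X)$. The two conditions become

$$\pi_B(u'/\beta_B)\cdot(u-u')\ \le\ \Psi_A(u)-\Psi_B(u')\ \le\ \pi_A(u/\beta_A)\cdot(u-u').$$

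Setting $u=u'$ gives $\Psi_A=\Psi_B=:\Psi$. The inequalities then say that both policies are subgradients of $\Psi$ at every point, which is (iii). Conversely, given (iii), let $t=\beta_A-\beta_B$. Replace $\beta_X$ by $\beta_X/t$ and $\Psi(u)$ by $\Psi(tu)/t$, and reverse the argument.

Now suppose $\kappa\in I_A\cap I_B$, and set $W(s)=(1+\kappa)V_A(s)-\kappa V_B(s)$. Since

$$(1+\kappa)Q_A(s,a)-\kappa Q_B(s,a)=R(s,a)+\gamma(s,a)\,\mathbb E[W(s')],$$

backward induction gives $J_B\le W\le J_A$. Under (i), backward induction gives $J_B\le V_B\le V_A\le J_A$ at every state. So each of (i)–(iii) implies dominance.

**Step 2 (Equal backups).** Suppose $V_A=V_B=V$. A one-state MDP with terminal rewards $q$ has profile $(V(q),V(q),\pi_A(q)\cdot q,\pi_B(q)\cdot q)$. Apply Lemma 3.2 to this profile and $V(q)\mathbf 1$, in both orders. The result is (i). From now on, assume $V_A\ne V_B$.

**Step 3 (One-step inequalities).** For each $\omega\in\{+1,-1\}\cap x(C)$, define $\lambda_\omega$ and $\mu_\omega$ by

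$$-\omega\lambda_\omega=\inf_{z\in C,\ x(z)=\omega}(j_A-v_A),\qquad-\omega\mu_\omega=\sup_{z\in C,\ x(z)=\omega}(j_B-v_A).$$

Any two profiles with $x=\omega$ have the same first two coordinates after translation. By Lemma 3.2, the infimum is at least the supremum, so both are finite. Thus

$$\lambda_{+1}\le\mu_{+1}\ \text{ if }+1\in x(C),\qquad\lambda_{-1}\ge\mu_{-1}\ \text{ if }-1\in x(C). \tag{3}$$

We claim that $\lambda:=\lambda_\omega$ lies in $I_A$. Since $C$ is a cone containing $\mathbb R\mathbf 1$, whenever $\omega(v_B-v_A)>0$ we have

$$\inf\{j_A(z): z\in C\text{ has first coordinates }(v_A,v_B)\}=(1+\lambda)v_A-\lambda v_B. \tag{4}$$

Fix $q,q'$. Adding a constant to $q'$ changes both sides of $(A_\lambda)$ equally. We may therefore assume that $\omega(q'_a-q_a)>0$ for all $a$ and that $\omega(V_B(q')-V_A(q))>0$. For $\eta>0$, use (4) to choose $z_a\in C$ with first coordinates $(q_a,q_a')$ and

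$$j_A(z_a)\le(1+\lambda)q_a-\lambda q'_a+\eta.$$

Applying (4) to $N(z_1,\dots,z_n)\in C$ gives $(A_\lambda)$ up to an error $\eta$. Let $\eta\to0$. The same argument, with the supremum of $j_B$ in place of the infimum of $j_A$, gives $\mu_\omega\in I_B$.

**Step 4 (Comparing the intervals).** By Step 3, both intervals are nonempty. If they meet, Step 1 finishes the proof. Otherwise one lies entirely below the other.

Let $\delta(q)=V_B(q)-V_A(q)$, which belongs to $x(C)$. For $\lambda\in I_A$ and $\mu\in I_B$, taking $q'=q$ gives

$$\pi_A(q)\cdot q\ge V_A(q)-\lambda\delta(q),\qquad\pi_B(q)\cdot q\le V_B(q)-(1+\mu)\delta(q). \tag{5}$$

Note that $(A_0)$ says $\pi_A(q)\cdot q\ge V_A(q)$, and $(B_{-1})$ says $\pi_B(q)\cdot q\le V_B(q)$.

*Suppose $I_A$ lies below $I_B$.* By (3), $-1\notin x(C)$, so $\delta\ge0$. Then (5) gives $\max(\lambda,0)\in I_A$ and $\min(\mu,-1)\in I_B$. This contradicts the assumed order.

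*Suppose $I_B$ lies below $I_A$.* By (3), $+1\notin x(C)$, so $x(C)=(-\infty,0]$ and $\delta\le0$. Now (5) gives $\min(\lambda,0)\in I_A$ and $\max(\mu,-1)\in I_B$. We may therefore take $-1\le\mu<\lambda\le0$. At $q=0$, (5) reads

$$V_A(0)-\lambda\delta(0)\le0\le V_A(0)-\mu\delta(0).$$

Hence $(\lambda-\mu)\delta(0)\ge0$. This forces $\delta(0)=0$, and then $V_A(0)=V_B(0)=0$.

Put $q'=0$ in $(A_\lambda)$ and divide by $1+\lambda>0$ to obtain $(A_0)$. Put $q=0$ in $(B_\mu)$ and divide by $-\mu>0$ to obtain $(B_{-1})$. Finally, (R) realizes any pair $q'\le q$ at some state. That state's profile has $x\le0$, so $V_B(q')\le V_A(q)$. This is (i). ∎

### 3.4 Replacing Value IIA

For familiar stochastic agents, the first two mechanisms are nearly unavailable. Let $q^{a,d}$ equal $0$ at action $a$ and $-d$ elsewhere. Call an agent *decisive* if $\pi(q^{a,d})\cdot q^{a,d}\to0$ as $d\to\infty$, for every $a$. Call it *greedy* if $\pi(q)\cdot q=\max_aq_a$ for all $q$. Softmax and sparsemax agents are decisive and not greedy. A backup is *monotone* if it is non-decreasing in each coordinate.

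**Corollary 3.4 (Convex regularizers are necessary).** *Let $A$ and $B$ be distinguishable, with $B$ decisive and $A$ not greedy. If $A$ dominates $B$, then either* (iii) *holds, or* (i) *holds with a shared backup that is not monotone.*

*Proof.* Suppose (i) holds with $V_B(q')\le V_A(q)$ whenever $q'\le q$. This includes the case of a shared monotone backup. For each $a$ and large $d$,

$$V_A(q)\ge V_B(q_a\mathbf 1+q^{a,d})\ge q_a-o(1).$$

The first half of (ii) gives the same bound on taking $q'=q^{a,d}$. In both cases $\max_aq_a\le V_A(q)\le\pi_A(q)\cdot q$, so $A$ is greedy, a contradiction.

The second half of (ii), at $q=q^{a,d}$, gives $d\,(1-\pi_A(a\mid q'))\le o(1)$. Then $\pi_A(a\mid q')=1$ for every $a$, which is impossible. ∎

A convex function with a continuous selection of subgradients is differentiable. So if one choice rule in (iii) is continuous, the other is the same rule at another temperature. For example, among agents with monotone backups, no sparsemax agent dominates a softmax agent, however cold the first and however hot the second.

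**Corollary 3.5 (Soft Bellman equation from return monotonicity).** *For each $\beta$ in a set $\mathcal B\subseteq(0,\infty)$, consider an agent with choice rule $\mathrm{softmax}(\beta q)$ and backup $V_\beta$. Suppose either that $|\mathcal B|\ge4$, or that $|\mathcal B|\ge2$ and the backups are monotone. Then actual return is non-decreasing in $\beta$ in every acyclic MDP if and only if, for a single constant $c$,*

$$V_\beta(q)=\tfrac1\beta\big(\mathrm{LSE}(\beta q)+c\big)\qquad\text{for all }\beta\in\mathcal B.$$

*Without monotone backups, three temperatures do not suffice.*

*Proof.* Sufficiency is (iii) with $\Psi=\mathrm{LSE}+c$. For necessity, apply Corollary 3.4 to each pair $\beta>\beta'$. If the pair satisfies (iii), then

$$\nabla\Psi(u)=\mathrm{softmax}(\beta u/\beta_A)=\mathrm{softmax}(\beta'u/\beta_B).$$

Thus $\beta/\beta_A=\beta'/\beta_B=:\tau$ and $\Psi(u)=(\mathrm{LSE}(\tau u)+c)/\tau$. Both backups have the stated form, with the same $c$.

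These backups are monotone, so neither temperature can belong to a pair with a shared non-monotone backup. Hence either all pairs satisfy (iii), and we are done, or all temperatures share one non-monotone backup $V$.

In the latter case $|\mathcal B|\ge4$, so choose $\beta_1<\dots<\beta_4$ in $\mathcal B$. Condition (i) for the pairs $(\beta_2,\beta_1)$ and $(\beta_4,\beta_3)$ gives, for nonconstant $q$,

$$V(q)\le\mathrm{softmax}(\beta_2q)\cdot q<\mathrm{softmax}(\beta_3q)\cdot q\le V(q),$$

a contradiction. With only three temperatures, the shared backup $\mathrm{softmax}(\beta_2q)\cdot q$ satisfies (i) for every pair. ∎

The normalization in Pitis (2026), that $V(q)\to q_a$ as all other Q-values tend to $-\infty$, sets $c=0$. The backup is then $\pi\cdot q+\frac1\beta H(\pi)$. Return monotonicity therefore determines both the shape of the bonus and its coefficient.

## 4 Consequences for Reinforcement Learning

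We now ask how large the reversals are (Section 4.1) and how much freedom a bounded horizon leaves, with a reference policy (Section 4.2) and without one (Section 4.3).

### 4.1 The size of reversals

**Proposition 4.1 (Reversals are linear in the horizon).** *If $A$ does not dominate $B$, there are $c>0$, $R_{\max}<\infty$, and $\gamma_0<1$ with the following property. For every $\bar\gamma\in[\gamma_0,1)$, some acyclic MDP with $|R|\le R_{\max}$ and discounts at most $\bar\gamma$ has a state where $J_B-J_A\ge c/(1-\bar\gamma)$.*

*Proof.* Take an MDP with a state where $J_B-J_A=g>0$, and let $R_{\max}$ and $\gamma_0$ bound its rewards and discounts. Define $\theta$ by $(1-\theta)(1-\gamma_0)=1-\bar\gamma$. Concatenate $k$ copies as in Lemma 3.1, each leading to the chosen state of the next. By (2), the discounts are at most $\bar\gamma$. The gap is $g(1+\theta+\dots+\theta^{k-1})$, which tends to $g(1-\gamma_0)/(1-\bar\gamma)$. ∎

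This order is the largest possible, since no gap exceeds $2R_{\max}/(1-\bar\gamma)$. Table 1 applies the classification to common agents.

**Table 1: Does less exploration always give at least as much return?** Each "no" holds for every pair of distinct parameter values with $0<\beta<\infty$ or $0<\varepsilon\le1$.

| Choice rule | Backup | Answer | Reason |
|---|---|---|---|
| Softmax | $(\mathrm{LSE}(\beta q)+c)/\beta$ | yes | (iii) |
| Sparsemax | its regularized maximum | yes | (iii) |
| $\varepsilon$-greedy | $\pi\cdot q$ | yes | (i) |
| Mellowmax policy (Asadi & Littman, 2017) | mellowmax, which equals $\pi\cdot q$ | yes | (i) |
| Softmax | $\max_a q_a$ | no | shared backup violates (i) |
| $\varepsilon$-greedy | $\max_a q_a$ | no | shared backup violates (i) |
| Softmax | $\pi\cdot q$ | no | Corollary 3.4 |

### 4.2 The exact tolerance at a fixed discount

Corollary 3.5 uses arbitrarily long horizons. To see what a fixed horizon enforces, perturb the bonus by a $C^1$ function $\varphi$ on the interior of $\Delta$. Given a full-support reference policy $\pi_0$ that does not depend on $\beta$, the *$\varphi$-agent* uses

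$$\pi(a\mid s)\propto\pi_0(a\mid s)e^{\beta Q(s,a)},\qquad V(s)=\pi\cdot Q(s,\cdot)+\tfrac1\beta\big(\varphi(\pi)-D_{\mathrm{KL}}(\pi\,\|\,\pi_0)\big).$$

At $\varphi=0$ this is KL-regularized control. The *plain $\varphi$-agent* has no reference policy. It plays $\mathrm{softmax}(\beta Q)$ and uses the bonus $(H+\varphi)/\beta$.

Fix $\bar\gamma\in(0,1)$. Define a constant $L$ and the Fisher–Rao distance by

$$L=\sqrt{(1-\bar\gamma)/\bar\gamma},\qquad d_{\mathrm{FR}}(p,p')=2\arccos\textstyle\sum_a\sqrt{p_ap'_a}.$$

**Theorem 4.2 (Exact tolerance).** *The following are equivalent.*

**(a)** *For every acyclic MDP with discounts at most $\bar\gamma$ and every reference policy, the $\varphi$-agent's actual return is non-decreasing in $\beta$ at every state.*

**(b)** *$|\varphi(p)-\varphi(p')|\le L\,d_{\mathrm{FR}}(p,p')$ for all $p,p'$.*

*Under* (b), *cycles may be allowed: the Bellman equation has a unique solution and return is still non-decreasing. The same conclusions hold for the plain $\varphi$-agent.*

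*Proof.* **Step 1 (Reformulation).** Let $u=\beta Q(s,\cdot)+\log\pi_0(\cdot\mid s)$ and $p=\mathrm{softmax}(u)$. For the plain agent, omit $\log\pi_0$. In either case,

$$\beta V(s)=\Psi(u):=\mathrm{LSE}(u)+\varphi(\mathrm{softmax}(u)).$$

The gradient $\sigma=\nabla\Psi(u)$ depends only on $p$ and sums to one, with

$$\sigma_a-p_a=p_a\Big(\partial_a\varphi-\sum_bp_b\,\partial_b\varphi\Big).$$

Thus $\sigma-p$ is the gradient of $\varphi$ in the Fisher metric $\sum_adp_a^2/p_a$. Its squared norm is $\chi^2:=\sum_a(\sigma_a-p_a)^2/p_a$.

The map $p\mapsto2\sqrt p$ is an isometry onto the positive orthant of a sphere of radius $2$. That orthant is geodesically convex, with distance $d_{\mathrm{FR}}$. So (b) says that $\chi\le L$ everywhere, or equivalently

$$\bar\gamma(1+\chi^2)\le1\quad\text{for all }p. \tag{6}$$

Values are $C^1$ in $\beta$ in any acyclic MDP. Under (6), Cauchy–Schwarz gives $\|\sigma\|_1\le\sqrt{1+\chi^2}\le\bar\gamma^{-1/2}$, so the Bellman operator is a $\sqrt{\bar\gamma}$-contraction even when there are cycles. Its fixed point is unique, and is $C^1$ in $\beta$ by the implicit function theorem.

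At each state, define

$$Y=\partial_\beta(\beta V),\qquad G=Y-J,\qquad D=\partial_\beta J.$$

For the actions at a state $s$, let $J_a=J(s,a)$ and

$$Y_a=R(s,a)+\gamma(s,a)\mathbb E[Y(s')],\quad G_a=\gamma(s,a)\mathbb E[G(s')],\quad D_a=\gamma(s,a)\mathbb E[D(s')].$$

Then $Y_a=\partial_\beta u_a=J_a+G_a$. The chain rule gives $Y(s)=\sum_a\sigma_aY_a$ and

$$G(s)=\mathbb E_p[G_a]+\sum_a(\sigma_a-p_a)Y_a,\qquad D(s)=\mathbb E_p[D_a]+\mathrm{Cov}_p(J_a,Y_a). \tag{7}$$

**Step 2 (Sufficiency).** Assume (6). We show that $\Phi:=2D-\bar\gamma G^2$ is non-negative, which implies $D\ge0$. Since $2\,\mathrm{Cov}_p(J_a,Y_a)\ge\mathrm{Var}_p(Y_a)-\mathrm{Var}_p(G_a)$, (7) gives

$$2D(s)\ge\mathbb E_p[2D_a-G_a^2]+(\mathbb E_pG_a)^2+\mathrm{Var}_p(Y_a).$$

Two applications of Cauchy–Schwarz, followed by (6), give

$$\bar\gamma\,G(s)^2\le\bar\gamma\Big(|\mathbb E_pG_a|+\chi\sqrt{\mathrm{Var}_p(Y_a)}\Big)^2\le(\mathbb E_pG_a)^2+\mathrm{Var}_p(Y_a).$$

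By Jensen's inequality, $G_a^2\le\gamma(s,a)\,\bar\gamma\,\mathbb E[G(s')^2]$. Combining these three bounds,

$$\Phi(s)\ge\sum_ap_a\gamma(s,a)\,\mathbb E[\Phi(s')].$$

A negative minimum of $\Phi$ would satisfy $\min\Phi\ge\bar\gamma\min\Phi$, which is impossible.

**Step 3 (Necessity).** Suppose $\eta:=\bar\gamma\chi^2-(1-\bar\gamma)>0$ at some $p$. We build a tree from the leaves upward and evaluate everything at $\beta=1$. At each state, choose $\pi_0(a\mid s)\propto p_ae^{-Q(s,a)}$, so that the agent plays $p$. The quantities in (7) then depend only on $p$, $\sigma$, the rewards, and the discounted transitions.

Call $w\ge0$ *attainable* if some action in such a tree has $(G_a,D_a)=(w,w)$. A terminal action attains $0$. Multiplying all rewards by $k\in\mathbb R$ and choosing the references again gives $(G_a,D_a)=(wk,wk^2)$. The action's immediate reward can then set $Y_a$ to any value without changing this pair.

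Let $\xi_a=(\sigma_a-p_a)/(\chi p_a)$. Then $\mathbb E_p\xi_a=0$, $\mathbb E_p\xi_a^2=1$, and $\sum_a(\sigma_a-p_a)\xi_a=\chi$. Given an attainable $w$ and any $\rho\in\mathbb R$, form a state whose action $a$ has multiplier $k_a=1+\rho\xi_a/2$ and $Y_a=\rho\xi_a$. By (7),

$$G(s)=w+\chi\rho,\qquad D(s)=w\big(1+\tfrac{\rho^2}4\big)+\rho^2-\tfrac{w\rho^2}2=w+\rho^2\big(1-\tfrac w4\big). \tag{8}$$

If $w<4$, take $\rho=\chi/(1-w/4)$, so that $G(s)=D(s)=w+\chi^2/(1-w/4)$. Entering this state with a discount in $[0,\bar\gamma]$ attains every number from $0$ up to

$$\bar\gamma\Big(w+\frac{\chi^2}{1-w/4}\Big)=w+\frac{\bar\gamma\chi^2-(1-\bar\gamma)\,w(1-w/4)}{1-w/4}\ \ge\ w+\eta.$$

The last inequality uses $w(1-w/4)\le1$. After finitely many rounds, some $w>4$ is attainable. A large $\rho$ in (8) then gives $D(s)<0$, contradicting (a). ∎

Pitis (2026) shows that, given the other axioms, Value IIA and Value monotonicity are together equivalent to marginal consistency, $\sigma=p$. Condition (6) says how much of that a finite horizon requires: the $\chi^2$-divergence of $\sigma$ from $p$ may be as large as $(1-\bar\gamma)/\bar\gamma$, and no larger.

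**Example: adding a Tsallis bonus.** Let $\varphi(p)=t(1-\sum_ap_a^2)$ with $0<t\le\min(L,\frac12)$. Then $\chi^2=4t^2\,\mathrm{Var}_p(p_a)\le t^2$ and $\sigma\ge0$, and $\varphi$ vanishes at the vertices. The plain $\varphi$-agent has a Boltzmann policy, a monotone backup, the singleton normalization, and monotone return at discount $\bar\gamma$. Its backup is not the log-sum-exp, so long horizons are needed in Corollary 3.5.

### 4.3 Tolerance without a reference policy

The last construction chose the reference policy adversarially. For fixed $n$, the tolerance has the same order without that freedom.

**Proposition 4.3 (Square-root tolerance).** *Suppose $30(n-1)L<1$, and let $\varphi$ vanish at the uniform distribution. If the plain $\varphi$-agent's return is non-decreasing in $\beta$ in every acyclic MDP with discounts at most $\bar\gamma$, then*

$$\sup|\varphi|\le30(n-1)L.$$

*Some such $\varphi$ has $\sup|\varphi|\ge\frac32L$.*

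*Proof.* For the second claim, take $\varphi(p)=2L(\arccos\sqrt{p_1}-\arccos n^{-1/2})$. Up to a constant, this is $L$ times the distance to a vertex, so Theorem 4.2 applies. As $p_1\to1$, $|\varphi|$ tends to $2L\arccos n^{-1/2}>\frac32L$.

For the first claim, fix $q$, work at $\beta=1$, and set

$$p=\mathrm{softmax}(q),\quad\psi=(\sigma-p)\cdot q,\quad\nu^2=\mathrm{Var}_p(q_a),\quad b=H(p)+\varphi(p).$$

We show that

$$|\varphi(p)|\le1\quad\Longrightarrow\quad|\psi|\le15L\nu. \tag{9}$$

Let $T=L^{-2}=\sum_{t\ge1}\bar\gamma^t$. The hypothesis gives $T\ge16n$. Follow an action by a finite corridor of states whose actions do not affect the transitions. For any $k,m\ge0$ with $k+m<T$, we can give total discounted weight $k$ to states with rewards $q$, and weight $m$ to states with zero rewards. This action has

$$Q_a-J_a=kb+m\log n,\qquad G_a=k\psi,\qquad D_a=k\nu^2.$$

Suppose (9) fails, so that $\psi\neq0$ and $\nu>0$. Take

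$$k=\frac{9\nu^2}{\psi^2}<\frac T{25},\qquad m=\frac T3+\frac{\log(n-1)-kb+k\psi/2}{\log n}.$$

We have $|b|\le\frac52\log n$, $k|\psi|/2<0.3\,\nu\sqrt T$, and $\nu^2\le\sum_ap_a\log^2p_a\le n$. Hence

$$|m-T/3|\le1+T/10+\tfrac12\sqrt{nT}<T/3,$$

so the weights $(k,m)$ are feasible.

At a root state, give action $1$ the weights $(k,m)$. Give every other action the weights $(0,T/3)$ and reward $0$. Choose the reward of action $1$ so that $Q_1-Q_2=\log(n-1)$, which makes its probability $\frac12$. Then $J_1-J_2=-k\psi/2$ and $Y_1-Y_2=k\psi/2$. By (7),

$$D=\frac{k\nu^2}2-\frac{k^2\psi^2}{16}=-\frac{k\nu^2}{16}<0.$$

This contradiction proves (9).

Now follow $p(t)=\mathrm{softmax}(tq)$ from $t=0$, and let $g_a=\max_iq_i-q_a$. While $|\varphi(p(t))|\le1$, applying (9) to $tq$ gives

$$\Big|\frac d{dt}\varphi(p(t))\Big|\le15L\sqrt{\mathrm{Var}_{p(t)}(q_a)}\le15L\sum_ag_ae^{-tg_a/2}.$$

The right side integrates to at most $30(n-1)L<1$. Since $\varphi(p(0))=0$, the path never reaches $|\varphi|=1$, and the bound follows at $t=1$. ∎

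## 5 Discussion

### 5.1 Related foundations

The sufficient conditions in Theorem 3.3 have established sources. Case (i) is a form of the policy improvement theorem (Howard, 1960; Sutton & Barto, 2018). Case (iii) combines regularized MDPs (Geist et al., 2019) with the standard comparison of optimizers at two temperatures, as presented in Pitis (2026). Müller & Cayci (2024) show more for the entropy-regularized path: it is a gradient flow of the unregularized return. These works start from a mechanism and derive a guarantee. Theorem 3.3 starts from the guarantee and lists the possible mechanisms.

General backups go back to Littman & Szepesvári (1996). Asadi & Littman (2017) show that the backup $\mathrm{softmax}(\beta q)\cdot q$ can have multiple fixed points. The failure in Table 1 is a separate one, since it occurs in acyclic MDPs, where values are unique. In economics, Horan et al. (2018) study how precision can be harmful in static choice. Fudenberg & Strzalecki (2015) axiomatize dynamic logit from choice behavior, with a choice-aversion term that plays the role of our constant $c$.

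### 5.2 Normative assessment

A designer can have a reason to use the entropy bonus without valuing choice for its own sake. It is enough to use Boltzmann policies and to want increases in $\beta$ to be safe in every environment.

The results also affect how fitted temperatures should be read. If two subjects are modeled as Boltzmann in the optimal Q-values, the one with larger $\beta$ performs worse on some tasks, by an amount linear in the horizon. Under the soft Bellman model this cannot happen.

### 5.3 Limitations and open questions

**What is assumed.** Corollary 3.5 takes the Boltzmann policy as given, and return monotonicity alone does not prefer Shannon entropy to other convex regularizers. The corollary also compares at least two agents and assumes (1) for the backup. The theorem of Pitis (2026) concerns one agent and derives that invariance.

**The class of environments.** Our constructions use state-action-dependent discounts, or equivalently random termination. We have not classified dominance for non-terminating MDPs with a single discount, where additive constants in the backup do not affect behavior.

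**Constants and sizes.** The exact tolerance without reference policies, including its dependence on $n$, remains open. We have not tried to minimize the number of states in the counterexamples.

### 5.4 Conclusion

One agent can be guaranteed to outperform another only through policy improvement, extremality, or a shared convex regularizer. For Boltzmann agents with monotone backups, only the last is available, and it yields the soft Bellman equation. At a fixed discount and number of actions, the same requirement determines the entropy bonus to within order $\sqrt{1-\bar\gamma}$, and no more closely.
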